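# Experience Without Knowledge: How Many Blind Jockeys Replace Full Telemetry?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Impatient tenants share $N$ first-come-first-served queues with unequal service rates. We compare a clairvoyant scheduler with blind tenants, who observe only how long they have waited and whether they have been served. We prove that a bounded number of timed queue visits matches the scheduler, at the price of a vanishing fraction of the patience. At critical load, the ratio of the two reneging rates tends to one as patience grows. We then determine how many visits this takes. For continuously distributed patience, the answer is exactly $2$ if the service rates are known and exactly $2N$ if they are unknown. It is within two of $2N\kappa/(N+\kappa-1)$ if the rates are known only to differ by a factor of at most $\kappa$. With two unknown servers and a common patience, two jockeys are optimal, while one jockey at least doubles the worst-case reneging rate.

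## I. Introduction

The classical remedies for congestion use information. Joining the shortest queue makes parallel servers act as one in heavy traffic [1], and sparse state reports are enough for this effect [2]. A server that sees deadlines can use earliest-deadline-first (EDF) scheduling, whose optimality and heavy-traffic loss under reneging were established by Kruk, Lehoczky, Ramanan and Shreve [3].

Schemes without feedback have also been studied. Random migration can stabilize and pool servers [4], [5], but those models have no deadlines and no bound on the moves of a customer. Timeouts and timed replicas are analyzed for stability and delay in [6], [7]. The jockeying literature is surveyed in [8].

### A. Motivation

Kiggundu, Han and Schotten [9] ask when information matters to tenants who renege and jockey under total-time patience. They compare a Markov feed ("knowledge") with a learned feed ("experience") and find the same limit for both. In their limit the backlog grows while the patience stays fixed, so the tenant fails under either feed. This leaves open whether poorly informed tenants can *succeed* as often as well-informed ones.

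We study this question with growing patience and with a backlog generated by the tenants themselves. We take both kinds of information to their extremes. Knowledge means seeing the entire system, including its future. Experience means seeing only one's own wait.

### B. Contribution of this Paper

- **Blind optimality.** Tenants with no feedback attain the reneging rate of a pooled, deadline-aware server, although the actual servers are separate and ignore deadlines.
- **An exchange rate between knowledge and jockeying.** We bound the necessary number of visits from below for every uncertainty set of service rates. The bound is exact for known and for unknown rates, and sharp to within two visits under any bound on their ratio.
- **Limits of informed routing.** With continuously distributed patience, no dispatcher that assigns each tenant to one queue on arrival is asymptotically optimal, whatever it observes. Blind tenants therefore outperform it.

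To our knowledge, neither the optimality nor the visit thresholds were known. Section II states the results and Section III illustrates them. Section IV concludes, and the Appendix contains the proofs.

## II. System Modeling

### A. Setup and Assumptions

There are $N\ge2$ first-come-first-served queues with fixed rates $\mu=(\mu_1,\dots,\mu_N)$, all positive. We normalize $\sum_i\mu_i=1$; another fixed time unit changes only constants.

Service is exponential and is represented by independent Poisson clocks. At each *tick* of clock $i$, the request at the head of queue $i$ completes. If that queue is empty, the tick is *wasted*.

Tenants arrive as a Poisson process of rate $\lambda\le2$. Their patience times are independent copies of $TY$, where $Y\in(0,1]$ and $T$ is large. As in [9], patience runs from arrival and is never reset. A tenant whose request is incomplete at its deadline reneges. Switching queues takes no time.

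### B. Model of the Knowledge: A Clairvoyant Scheduler

The scheduler knows all arrivals, deadlines and ticks in advance. It may match each tenant to any one tick between its arrival and its deadline, using each tick at most once.

Let $L^*_\Delta(\Theta)$ be the least number of unmatched tenants among the arrivals in $(0,\Theta]$, after every patience is shortened by $\Delta$. Put

$$\ell^*(\Delta)=\sup_{\Theta>0}\ \mathbb E L^*_\Delta(\Theta)/\Theta. \tag{1}$$

Every policy produces a matching, so none has a long-run reneging rate below $\ell^*(0)$.

### C. Model of the Experience: Blind Plans

Under a *blind rule*, each tenant independently draws a *plan* on arrival, from a law that may depend on its own patience. A plan is a list of non-overlapping *visits*, all ending by the deadline. Each visit specifies a queue, a starting age and a length.

On a visit, the tenant joins the tail of the queue and withdraws when the visit expires. It stops following the plan once served. Between visits the request *pauses* on the tenant's device. A plan with $K$ visits makes at most $K-1$ jockeys.

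The system empties whenever nobody arrives for time $T$, so it has a unique stationary version. We write $\ell$ for its reneging rate.

We use three rules. Each has a margin $\Delta=o(T)$, and tenants with patience at most $\Delta$ make no visits.

**1) Round trip.** Let $s=\sqrt T\log^2T$ and $\Delta=s\log T$. On arrival, visit queues $1,\dots,N$ for time $s$ each. Then pause. Finally visit $N,\dots,1$ for time $2s$ each, finishing at the deadline. If $Y\equiv1$, merge the two visits to $N$ and the pause into one visit.

**2) Two visits, for known rates.** Use the same $s$ and $\Delta$. Make a visit of length $s$ on arrival and one of length $2s$ ending at the deadline. Draw the two queues independently from $\mu$.

**3) Sampling, with parameter $2\le d\le N$.** Let

$$s=T^{0.4},\quad g=T^{0.9},\quad G=g\log T,\quad D=g\log^3T,\quad \Delta=D\log T.$$

The plan has two halves, consisting of visits $1,\dots,d$ and $d+1,\dots,2d$.

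- Each half follows its own uniformly random ordered $d$-tuple of distinct queues.
- Visit $j$ has length $js$, and visit $1$ starts on arrival.
- Visit $d+1$ follows an exponential pause of mean $G$ that begins $D$ before the deadline.
- Every other visit follows its predecessor after an exponential pause of mean $g$.
- A half is cut short once it has lasted $D$.

Prior knowledge is a set $U$ of possible rate vectors. We measure its size by

$$\Lambda(U)=\sum_{i=1}^N\ \sup_{\mu\in U}\mu_i, \tag{2}$$

which is the Shtarkov sum of universal coding [10]. For $U_\kappa=\{\mu:\max_i\mu_i\le\kappa\min_i\mu_i\}$ it equals

$$\Lambda_\kappa=\frac{N\kappa}{N+\kappa-1}.$$

For the set $U_\infty$ of all rate vectors it equals $N$.

**Theorem II.1 (Experience matches knowledge).** *Fix $\mu$ and $q>0$. Use the round trip, the two-visit rule, or, if $\mu\in U_\kappa$, the sampling rule with $d>\Lambda_\kappa$. For all large $T$, uniformly in $\lambda\le2$ and in the law of $Y$,*

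$$\ell^*(0)\le\ell\le\ell^*(\Delta)+T^{-q}. \tag{3}$$

The mechanism is that a longer visit acts as a priority. When the wait in a queue exceeds the short visits, only the long ones end in service. Short early visits keep the servers busy, and longer late visits displace them when deadlines approach.

**Proposition II.2 (The common limit).** *Let $Y$ have a fixed law on $[y_0,1]$, with $y_0>0$, and suppose $(1-\lambda)T\,\mathbb EY\to\beta\in\mathbb R$. For each rule in Theorem II.1,*

$$\lim_{T\to\infty}T\,\mathbb EY\,\ell=\lim_{T\to\infty}T\,\mathbb EY\,\ell^*(0)=\frac{\beta}{e^\beta-1}, \tag{4}$$

*where the value at $\beta=0$ is $1$.*

This is the exponential-service form of the EDF loss formula in [3]. What is new is that blind tenants attain it.

Now take $\lambda=1$ and $Y$ as in Proposition II.2. A family of rules indexed by $T$ is *optimal on $U$* if $\ell/\ell^*(0)\to1$ for every $\mu\in U$. The rules may depend on $U$ and on the law of $Y$, but not on $\mu$. Let $K^*(U)$ be the least $K$ for which such a family exists with at most $K$ visits per plan.

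**Theorem II.3 (The price of ignorance in visits).**

1. *If $Y$ has no atoms, then $K^*(U)\ge2\Lambda(U)$ for every $U$. Moreover,*
$$K^*(\{\mu\})=2,\qquad 2\Lambda_\kappa\le K^*(U_\kappa)\le2\lfloor\Lambda_\kappa\rfloor+2,\qquad K^*(U_\infty)=2N. \tag{5}$$
2. *For every law of $Y$, $K^*(U)\ge2\Lambda(U)-1$. If $Y\equiv1$, then $K^*(U_\infty)=2N-1$, and no pause is needed.*
3. *Every family of blind rules with $K\le2N-2$ visits satisfies*
$$\sup_{\mu\in U_\infty}\ \limsup_{T\to\infty}\frac{\ell}{\ell^*(0)}\ge\frac{N}{(K-N+1)^+}. \tag{6}$$
4. *If $Y$ has no atoms, no stationary nonanticipating policy that gives each tenant one visit, starting on arrival, achieves $\ell/\ell^*(0)\to1$. This holds even if it knows the rates, the queue contents and the deadlines.*

The factor two in (5) arises because an optimal system spends positive fractions of time nearly empty and nearly full. Every server must be fed by new tenants in the first state and by expiring tenants in the second.

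## III. Illustration of the Results

Take the two queues of [9], with common patience $T$ and $\lambda=1$. The entries below are analytical limits; no simulation is used.

| Information | Policy | Limit of $T\ell$ |
|---|---|---|
| Everything, including the future | Optimal schedule | $1$ |
| Rates | Proportional random routing, no jockey | $2$ |
| None | Any rule without jockeying | $\infty$ in the worst case |
| None | Any rule with one jockey | At least $2$ in the worst case |
| None | Round trip, two jockeys | $1$ |

The second row uses the classical loss probability $1/(1+\mu_iT)$ of a single critical queue [11]. The last row is a simple instruction: *try queue 1 briefly, wait in queue 2 until the deadline is near, then try queue 1 for twice as long as before.*

For larger systems, let $Y$ have no atoms and let $\kappa\ge2$ be an integer. Then (5) gives $K^*(U_\kappa)=2\kappa$ whenever $N>(\kappa-1)(2\kappa-1)$. For example, if speeds differ by a factor of at most three, exactly six visits are needed for every $N>10$.

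## IV. Conclusion and Outlook

For patient tenants, a bounded number of blind visits replaces all state telemetry to first order. That number is governed by the uncertainty about the service rates.

The middle bound in (5) is not exact for every pair $(N,\kappa)$. The results are asymptotic for fixed rates, and the margins $\Delta$ have not been optimized. We also assume that tenants follow the rule. Selfish deviations, switching delays and non-exponential service remain to be studied.

## Appendix

Let $A$, $A^{\rm d}$ and $S$ count arrivals, deadlines and ticks. Among the tenants that have arrived by time $t$ and have later deadlines, let $X(t)$ count the unserved and $Z(t)$ the served. Then $H(t)=X(t)+Z(t)$ is Poisson with mean $\lambda T\,\mathbb EY$.

### Proof of Theorem II.1

Tenants with patience at most $\Delta$ affect nobody and are lost on both sides of the upper bound. We delete them and let $\lambda$ be the remaining rate. Put $\Theta=T^{q+2}$.

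An event is *overwhelming* if its complement has probability $O(T^{-r})$ for every $r$. Bernstein's inequality and a union bound show that the following event is overwhelming, for any counting process of bounded intensity. For $L\ge\sqrt T$, its count is within $O(\sqrt L\log T)$ of its compensator on every subinterval of $[-\Theta,2\Theta]$ of length at most $L$.

We argue on finitely many such events. Deadlines and planned visit starts are covered, since they are displaced Poisson processes. Constants may depend on $\mu$ and $d$.

#### One queue

Let $e_i(t)$ be the first tick of clock $i$ after $t$ that is not used by a tenant who joined by time $t$. Put $V_i(t)=e_i(t)-t$.

A visit of length $h$ starting at $t$ ends in service exactly when $V_i(t-)\le h$. We then call it *admitted*, and otherwise *rejected*. Both events are dated at the start of the visit.

The pointer $e_i$ advances one tick at each admission and at each wasted tick. On windows of length $O(L)$, with any $\eta\ge\sqrt L\log T$, this gives

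$$\#\{\text{admissions and wasted ticks at } i \text{ in }(u,t]\}=\mu_i\big(t-u+V_i(t)-V_i(u)\big)+O(\eta). \tag{7}$$

The process $V_i$ falls at unit speed and jumps up by $O(\eta)$. It exceeds the longest visit length by at most $O(\eta)$.

**Lemma 1.** *On such a window, the following hold for $h\ge0$.*

*(a) If every subinterval $J$ contains at least $\mu_i|J|-O(\eta)$ visits to $i$ of length at least $h$, then $\min(V_i,h)$ never falls by more than $O(\eta)$.*

*(b) If every $J$ contains at most $\mu_i|J|+O(\eta)$ visits to $i$ of length greater than $h$, then $\max(V_i,h)$ never rises by more than $O(\eta)$.*

*Proof.* Fix $u<t$. For (a), let $u'$ be the last time in $[u,t]$ with $V_i\ge h$, or $u$ if there is none. All the stated visits in $(u',t]$ are admitted. By (7), $V_i(t)\ge V_i(u')-O(\eta)$.

For (b), let $u'$ be the last time in $[u,t]$ with $V_i(u'-)\le h$, or $u$ if there is none. In $(u',t]$ no tick is wasted and only the stated visits can be admitted. Hence $V_i(t)\le V_i(u')+O(\eta)\le\max(V_i(u),h)+O(\eta)$. ∎

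#### A certificate of optimality

**Lemma 2.** *The upper bound in (3) holds if, on an overwhelming event, one of the following holds on $[0,\Theta]$:*

- *nobody reneges;*
- *no tick is wasted;*
- *$\lambda\ge1/2$ and, uniformly, $X=o(\Delta)$ at wasted ticks and $Z=o(\Delta)$ at reneging times.*

*Proof.* We show that at most $L^*_\Delta(\Theta)+O(T)$ tenants renege in $(0,\Theta]$. The first case is trivial. In the second, at most $X(0)+A(0,\Theta]-S(0,\Theta]$ renege, while $L^*_\Delta(\Theta)\ge A(0,\Theta]-S(0,\Theta+T]$.

In the third case, cut $(0,\Theta]$ at the wasted ticks. Shorten each piece to end at its last reneging time, and discard pieces that have none. In a resulting interval $(u,t]$, the number of renegings is

$$A(u,t]-S(u,t]-H(t)+X(u)+Z(t). \tag{8}$$

Let $M$ count the tenants whose shortened patience interval lies inside $(u,t]$. Every tenant with a deadline in $(t,t+\Delta]$ has arrived by $t$, so

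$$M\ge A(u,t]-H(t)+A^{\rm d}(t,t+\Delta].$$

If $u$ is a wasted tick, then $A^{\rm d}(t,t+\Delta]\ge\Delta/3\ge X(u)+Z(t)$. Thus (8) is at most $M-S(u,t]$, and every matching leaves at least that many of the $M$ tenants unserved. The intervals are disjoint, and the one starting at $0$ contributes an extra $O(T)$.

Now take expectations and divide by $\Theta$. The exceptional event is negligible by Cauchy–Schwarz, since at most $A(-T,\Theta]$ tenants renege. ∎

#### The round trip

For this rule and the next, call the load *near-critical* if $|\lambda-1|T\le\sqrt T\log^{3/2}T$. In that case take $\eta=\sqrt T\log^{3/2}T$, and otherwise take $\eta=\sqrt T\log T$. Then $\eta=o(s)$, and $|\lambda-1|T=O(\eta)$ is possible only near criticality. All intervals below have length $O(T)$.

Call the two passes *outbound* and *return*. A merged visit belongs to both.

**Wasted ticks.** Suppose $\lambda\ge1$ or the load is near-critical. We claim that the outbound visits to $i$ in any interval $J$ number at least

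$$(\lambda-\mu_1-\dots-\mu_{i-1})|J|-O(\eta).$$

This holds for $i=1$. Assume it for some $i<N$, where the displayed rate is at least $\mu_i+\mu_N/2$. By (7), $V_i$ cannot stay at or below $s$ for longer than $O(s)$. Lemma 1(a) then gives $V_i\ge s-O(\eta)$ at all times, so queue $i$ wastes no ticks.

Apply (7) from the start of $J$ to its last outbound admission, at which $V_i\le s+O(\eta)$. At most $\mu_i|J|+O(\eta)$ outbound visits are admitted. The others reach queue $i+1$ exactly $s$ later, which proves the claim.

Suppose queue $N$ wastes a tick at $u$. By Lemma 1(a), $V_N=O(\eta)$ on $[u-2T,u]$. Every visit there is admitted, so (7) gives $(\lambda-1)T=O(\eta)$. Also, every tenant that arrived in $[u-T,u-Ns]$ has been served. Hence $X(u)=O(s)$.

**Reneging.** Suppose $\lambda\le1$ or the load is near-critical. Let $R_i$ count return visits to $i$, let $h_i\ge2s$ be their length, and put $r_i=\mu_1+\dots+\mu_i$. We claim that

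$$R_i(J)\le r_i|J|+O(\eta).$$

This holds for $i=N$. Assume it for some $i\ge2$. Group the rejected return visits to $i$ in $J$ into runs, starting a new run whenever $V_i$ has fallen to $s$. Successive runs are at least $s$ apart.

During a run from $u$ to $t$, only return visits are admitted and no tick is wasted. At both ends $V_i=h_i+O(\eta)$. By (7), the run contains at most $r_{i-1}(t-u)+O(\eta)$ rejections. Since $\eta=o(s)$, the gaps between runs absorb all but one of these error terms. This proves the claim for $i-1$.

Suppose a tenant reneges at $t$. Its last visit was rejected at $t-2s$, so Lemma 1(b) gives $V_1=2s+O(\eta)$ on $[t-3T,t-2s]$. By (7), $R_1(J)\ge r_1|J|-O(\eta)$ on this window.

This lower bound propagates upwards. Suppose $R_{i-1}(J)\ge r_{i-1}|J|-O(\eta)$ on a window. On that window shifted back by $h_i$, queue $i$ rejects a return visit at least once every $O(\eta)$. After trimming the window by $O(\eta)$, we therefore have $V_i=h_i+O(\eta)$. Only return visits are then admitted, and (7) gives $R_i(J)\ge r_i|J|-O(\eta)$. At $i=N$ this forces $(1-\lambda)T=O(\eta)$.

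Thus the load is near-critical, and $V_i=h_i+O(\eta)$ on $[t-2T,t-O(s)]$ for every $i$. For a merged visit the shift is nearly $T$. In that case Lemma 1(a), with the outbound bound above, extends the estimate for $V_N$ forward to $t$.

A tenant admitted during this period is served within $O(s)$ of its deadline. So every tenant counted in $Z(t)$ either has its deadline within $O(s)$ of $t$ or was served in the last $O(s)$ time units. Hence $Z(t)=O(s)$.

Above the near-critical range no tick is wasted, and below it nobody reneges. Inside it the third condition of Lemma 2 holds. This proves (3) for the round trip.

#### The two-visit rule

Draw the second queue when the second visit starts. These draws are i.i.d., so the count $R_i$ of second visits to $i$ and the total count $R$ satisfy $R_i(J)=\mu_iR(J)+O(\eta)$ on an overwhelming event.

**Wasted ticks.** Suppose $\lambda\ge1$ or the load is near-critical, and let queue $i$ waste a tick at $u$. Lemma 1(a) gives $V_i=O(\eta)$ on $[u-2T,u]$.

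By (7), first visits, second visits and wasted ticks at $i$ total $2\mu_iT+O(\eta)$ there. First visits alone number $2\lambda\mu_iT+O(\eta)$. Hence $(\lambda-1)T$, the waste at $i$, and $R(u-2T,u]$ are all $O(\eta)$. The same argument, applied at the last wasted tick of each queue in the window, bounds the total waste by $O(\eta)$.

A tenant present at $u-2T$ is within $2s$ of its arrival or deadline, or else makes a second visit in the window. So $X(u-2T)=O(s)$. Adding arrivals and subtracting used ticks gives $X(u)=O(s)$.

**Reneging.** Suppose $\lambda\le1$ or the load is near-critical, and let queue $i$ reject a second visit at $t$. Lemma 1(b) gives $V_i=2s+O(\eta)$ on $[t-2T,t]$.

The queue thus admits $2\mu_iT+O(\eta)$ second visits, out of $2\lambda\mu_iT+O(\eta)$ planned. Hence $(1-\lambda)T=O(\eta)$, and $i$ rejects only $O(\eta)$ of them. As before, this bound on rejections holds at every queue. Also $R(t-2T,t]=2T+O(\eta)$, so all but $O(\eta)$ planned second visits are made.

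A tenant already served makes no second visit, so $Z(t-2T)=O(s)$. From then until $t+2s$, $Z$ increases by at most $S-A^{\rm d}$ plus the number of renegings, which is $O(s)$. Lemma 2 applies.

#### The sampling rule

Put

$$b=T^{0.6},\qquad \eta=T^{0.3}\log T,\qquad \delta=s/b=T^{-0.2},\qquad \alpha=b/g.$$

Call $t\in b\mathbb Z$ a *grid time* and $(t,t+b]$ its *block*.

**Intensities.** Let $n$ be the number of ordered $d$-tuples. A visit has type $v=(\sigma,j)$, where $j$ is its index and $\sigma$ is the tuple of its half. Define $f_v$ as follows.

- If $j=1$, put $f_v=\lambda/n$.
- If $j=d+1$, put $f_v=a/n$, where $Ga$ counts the unserved tenants in the exponential pause before visit $d+1$.
- Otherwise, let $gf_v$ count the unserved tenants pausing before a visit of type $v$. These coordinates form the *state* $f$.

Reveal all ticks in advance, each pause when it ends, and the second tuple when it is first used. In this filtration, visits of type $v$ start with intensity $f_v$.

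On an overwhelming event no half is cut short. The number of plans occupying a given pause at a given time is Poisson. Hence $a\le\lambda+O(\delta)$, and $f$ lies in the cube $\mathcal C$ with sides $[0,3/n]$.

Entries to pauses and exits from them are dominated by Poisson processes. Over a time $w\ge b$, therefore, $f$ changes by $O(w/g)$ and $a$ by $O(w/G)$. It follows that every $J\subset(t-b,t+b]$ contains $f_v(t)|J|+O(\eta)$ visits of type $v$.

Let $F_{j,i}$ be the total intensity of index-$j$ visits to queue $i$, and put $x_{j,i}=\sum_{l\ge j}F_{l,i}$.

**Lemma 3.** *Evaluate the intensities at a grid time. For a constant $C$, the following hold in its block.*

*(a) Queue $i$ admits $b\min(\mu_i,x_{j,i})+O(s)$ visits of index at least $j$.*

*(b) If $x_{j,i}\ge\mu_i+C\delta$, it wastes no tick and admits no visit of index below $j$.*

*(c) If $x_{j,i}\le\mu_i-C\delta$, it rejects no visit of index at least $j$.*

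*Proof.* The upper bound in (a) follows from (7) and the number of visits offered.

Suppose $x_{j,i}\ge\mu_i$. Until $V_i$ exceeds $js$, all visits of index at least $j$ are admitted. Afterwards Lemma 1(a) keeps $V_i\ge js-O(\eta)$, so only such visits are admitted and no tick is wasted.

Suppose instead $x_{j,i}<\mu_i$. Until $V_i$ falls to $(j-1)s$, only such visits are admitted and no tick is wasted. Afterwards Lemma 1(b) keeps $V_i<js$, so all of them are admitted.

In both cases (7) gives the lower bound in (a). Under the hypothesis of (b) or (c), run the same argument from the start of the preceding block. For $C$ large, (7) forces the first phase to end within that block. ∎

**A nonexpansive recursion.** For a type $v$ with index $j$ and queue $i$, define

$$\gamma_{j,i}=\Big(1-\frac{(\mu_i-x_{j+1,i})^+}{F_{j,i}}\Big)^+,\qquad \Psi_v=f_v\gamma_{j,i}.$$

When $F_{j,i}=0$, take $\gamma_{j,i}=\mathbf 1\{x_{j+1,i}\ge\mu_i\}$.

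By Lemma 3(a), queue $i$ rejects $bF_{j,i}\gamma_{j,i}+O(s)$ index-$j$ visits in a block. Type-$v$ rejections have intensity $f_v\mathbf 1\{V_i>js\}$, and the indicator is common to all types with the same $j$ and $i$. So they number $b\Psi_v+O(s)$.

Define $\Gamma_{\lambda,a}:\mathcal C\to\mathcal C$ by $(\Gamma_{\lambda,a}f)_{\sigma,j+1}=\Psi_{\sigma,j}$ for $j\notin\{d,2d\}$. Rejected tenants enter their next pause after time $O(s)$. Counting entries and exits gives

$$f(t+b)=(1-\alpha)f(t)+\alpha\big(\Gamma_{\lambda,a(t)}f(t)+O(\delta)\big). \tag{9}$$

Each $\Psi_v$ is continuous and nondecreasing in every intensity, and

$$\sum_v\Psi_v=\sum_vf_v-\sum_i\min(\mu_i,x_{1,i}).$$

Thus raising the intensities raises $\sum_v\Psi_v$ by at most their total increase. Comparing two vectors with their coordinatewise maximum, as in Crandall and Tartar [12], yields in the $\ell^1$ norm

$$\|(\Gamma_{\lambda',a'}f'-\Gamma_{\lambda,a}f)^+\|\le\|(f'-f)^+\|+(\lambda'-\lambda)^++(a'-a)^+. \tag{10}$$

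Adding the same inequality with the arguments exchanged shows that $\Gamma_{\lambda,a}$ is nonexpansive. Its second-half coordinates do not depend on the first half. So (10) also holds for them alone, without the $\lambda$ term.

We use the following bound of Baillon and Bruck [13]; see also [14, Theorem 1]. If $\Gamma$ is a nonexpansive self-map of a bounded convex subset $\mathcal C$ of a normed space, and $z_{k+1}=(1-\alpha)z_k+\alpha\Gamma z_k$, then

$$\|\Gamma z_k-z_k\|\le\frac{\operatorname{diam}\mathcal C}{\sqrt{\pi k\alpha(1-\alpha)}}.$$

Take $w=(\log T)^{1/3}$. Start this iteration from the actual state $\lceil w/\alpha\rceil$ blocks before $t$, with $a$ frozen at $a(t)$. By (9) and (10), it ends within $O(w\delta+w^2/\log T)$ of $f(t)$. Hence, uniformly over grid times,

$$\|\Gamma_{\lambda,a(t)}f(t)-f(t)\|=o(1). \tag{11}$$

**Fixed points.** The next lemma is where $d>\Lambda_\kappa$ enters. That condition is equivalent to $d(N-1)>\kappa(N-d)$.

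**Lemma 4.** *At a fixed point of $\Gamma_{\lambda,a}$, there are no queues $m,k$ with $x_{1,m}\le\mu_m$ and $F_{d,k}\ge\mu_k$. Likewise there are none with $x_{d+1,m}\le\mu_m$ and $F_{2d,k}\ge\mu_k$.*

*Proof.* We prove the first statement. For the second, shift the visit indices by $d$ and replace $\lambda$ by $a$.

Suppose such queues exist. At a fixed point,

$$f_{\sigma,j}=\frac\lambda n\prod_{l<j}\gamma_{l,\sigma_l}\qquad(j\le d).$$

Since $F_{d,k}>0$, we have $\lambda>0$. Hence $F_{1,m}>0$ and $m\ne k$. The hypotheses also give $\gamma_{l,m}=0$ and $\gamma_{l,k}=1$ for $l<d$.

If $d=N$, every tuple ending in $k$ contains $m$ earlier. Then $F_{d,k}=0$, a contradiction. Otherwise let $\Pi$ be the mean of $\prod_{l<d}\gamma_{l,\sigma_l}$ over $(d-1)$-tuples avoiding both $m$ and $k$. Then

$$F_{d,k}=\frac\lambda N\cdot\frac{N-d}{N-1}\,\Pi.$$

For $j\le d$, the quantity $NF_{j,m}/\lambda$ is the mean of $\prod_{l<j}\gamma_{l,\sigma_l}$ over $(d-1)$-tuples avoiding $m$. Extending the product to all $l<d$ cannot increase it. Neither can replacing $k$, if it occurs, by a uniformly chosen unused queue other than $m$. By symmetry, the resulting tuple is uniform among those avoiding both queues.

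Therefore $F_{j,m}\ge\lambda\Pi/N$ for every $j\le d$, and

$$\mu_m\ge x_{1,m}\ge\frac{d(N-1)}{N-d}\,F_{d,k}>\kappa\mu_k.$$

This contradicts $\mu\in U_\kappa$. ∎

Put

$$\omega=\max_k(F_{d,k}-\mu_k),\qquad \zeta=\min_m(x_{d+1,m}-\mu_m).$$

By (11), every subsequential limit of $(\lambda,a(t),f(t))$ as $T\to\infty$ is a fixed-point triple. These triples form a compact subset of $[0,3]^2\times\mathcal C$. Lemmas 3(b), 3(c) and 4 therefore give $c>0$ such that, for large $T$,

$$\begin{aligned}\text{a tick is wasted in the block of }t&\ \Longrightarrow\ \omega(t)\le-2c,\\ \text{a visit } 2d\text{ is rejected in the block of }t&\ \Longrightarrow\ \zeta(t)\ge2c.\end{aligned} \tag{12}$$

For this rule, call the load near-critical if $|\lambda-1|\le T^{-0.15}$. Take $W=2T$ in that case and $W=gT^{0.175}$ otherwise. Then $\delta W/g\to0$ always. The quantity $|\lambda-1|W/g$ tends to $0$ in the first case and to $\infty$ in the second.

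**Wasted ticks.** Suppose $\lambda\ge1$ or the load is near-critical. Summing over the first-half state coordinates gives

$$\sum_v(\Gamma f-f)_v=\lambda-\sum_i\min(\mu_i,x_{1,i})+\sum_i\min(\mu_i-F_{d,i},\,x_{d+1,i}). \tag{13}$$

When $\omega\le-c$, this is at least $\lambda-1+\sum_i\min(c,x_{d+1,i})$.

Let $t_1$ be a grid time with $\omega(t_1)\le-c$. By (11) and (13), $\lambda=1+o(1)$ and all second-half intensities are $o(1)$. By compactness, $f(t_1)$ is within $o(1)$ of a fixed point $\bar f$ of $\Gamma_{1,0}$.

By (9) and (10), $\|(\bar f-f)^+\|$ grows by at most $\alpha\big((1-\lambda)^++O(\delta)\big)$ per block. Since $\omega$ is monotone and Lipschitz in $f$, it stays above $\omega(t_1)-o(1)$ for the next $W$ time units.

Now let a tick be wasted in the block of $t$. Suppose $\omega>-c$ at some grid time in $[t-W,t]$, and let $t_1$ be the grid time following the last such time. Then $\omega(t_1)=-c-o(1)$, so $\omega(t)\ge-c-o(1)$, contradicting (12). Thus $\omega\le-c$ throughout the window.

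Summing (9) and (13) over the window gives $(\lambda-1)W/g\le O(1)$, so the load is near-critical. Throughout the window we also have $x_{d,i}\le\mu_i-c+o(1)$ for every $i$. By Lemma 3(c), no visit $d$ is rejected there. Everyone present at the wasted tick therefore arrived in the preceding $D$ time units, and $X=O(D)$.

**Reneging.** Suppose $\lambda\le1$ or the load is near-critical. When $\zeta\ge c$, the second-half analogue of (13) is at most $a-1$. Recall that $a\le\lambda+O(\delta)$.

At a grid time $t_1$ with $\zeta(t_1)\ge c$, (11) therefore forces $a=1+o(1)$. The second half of the state is then within $o(1)$ of a second-half fixed point $\bar f$ for $a=1$.

On these coordinates, $\|(f-\bar f)^+\|$ grows by at most $\alpha\big((\lambda-1)^++O(\delta)\big)$ per block. Hence $\zeta$ stays below $\zeta(t_1)+o(1)$ for the next $W$ time units.

Let a visit $2d$ be rejected in the block of $t$. The same last-time argument, with (12), gives $\zeta\ge c$ throughout $[t-W,t]$. Summing (9) over the window gives $(1-\lambda)W/g\le O(1)$, so the load is near-critical.

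By Lemma 3(b), no first-half visit is admitted in the window. Every tenant counted in $Z(t)$ was thus served within $D$ of its deadline, and $Z(t)=O(D)$. The rejected tenant reneges by time $t+b+D$, when $Z$ is still $O(D)$.

Since $D=o(\Delta)$, Lemma 2 completes the proof of Theorem II.1. ∎

### Proof of Proposition II.2

Fix $\varepsilon\in(0,1)$ and put $B_\pm=\lfloor(1\pm\varepsilon)T\,\mathbb EY\rfloor$. The load is near-critical for all three rules. On an overwhelming event, $H=(1+o(1))T\,\mathbb EY$ throughout $[0,\Theta]$.

Apart from the first interval, (8) is at most $A(u,t]-S(u,t]-B_-$. An $M/M/1/B_-$ queue driven by the same arrivals and ticks blocks at least this many customers in $(u,t]$.

Conversely, cut the path of an $M/M/1/B_+$ queue as in Lemma 2. In each interval that starts at a wasted tick, this queue goes from empty to full and blocks exactly $A(u,t]-S(u,t]-B_+$ customers. Among tenants whose patience intervals lie in $(u,t]$, every matching leaves at least $A(u,t]-H(t)-S(u,t]$ unserved, which is no smaller.

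Up to $o(1/T)$, both $\ell^*(0)$ and $\ell$ therefore lie between the blocking rates

$$\frac{(1-\lambda)\lambda^{B+1}}{1-\lambda^{B+1}}$$

at $B=B_+$ and $B=B_-$, read as $1/(B+1)$ when $\lambda=1$. Let $T\to\infty$ and then $\varepsilon\to0$. ∎

### Proof of Theorem II.3

The upper bounds follow from Proposition II.2, with $d=\lfloor\Lambda_\kappa\rfloor+1$ for $U_\kappa$. We prove the lower bounds. Write $y=\mathbb EY$, so that optimality means $T\ell\to1/y$.

**A small loss spreads out the backlog.** Let $\ell_x$ be the rate of renegings that occur when $X=x$. Arrivals and ticks both have intensity one. Balancing the crossings between $x$ and $x+1$ gives

$$\Pr(X=x)\le\Pr(X=x+1)+\ell_{x+1}.$$

Summing from $x$ upwards yields

$$\Pr(X=x)\le\ell\qquad\text{for every }x. \tag{14}$$

Suppose the policy is optimal at $\mu$, and fix $\varepsilon\in(0,y)$. We have $X\le H$, and $H/T\to y$ in probability. By (14), each of the events

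$$\mathcal E_-=\{X(0)\le\varepsilon T\},\qquad \mathcal E_+=\{X(0)\ge(y-\varepsilon)T\}$$

has probability bounded away from zero.

Fix an integer $M\ge2$, and let $\mathcal T$ be the set of tenants arriving in $[0,MT]$. Ticks are wasted at rate $\ell=O(1/T)$. So, with probability tending to one:

- there are $o(T)$ wasted ticks and renegings in $[0,(M+1)T]$;
- both $X$ and $H$ vary by $o(T)$ on that interval;
- queue $i$ serves at least $(\mu_i(M-1)-o(1))T$ tenants of $\mathcal T$, using its ticks in $[T,MT]$.

**Early and late visits.** Fix $\theta\in(0,y_0/4)$. Call a visit *early* if it starts by age $\theta T$, and *late* if it ends within $\theta T$ of the deadline. Let $p_i^{\rm e}$ and $p_i^{\rm l}$ be the probabilities that a plan contains an early, respectively late, visit to $i$. For a blind rule, these probabilities do not depend on $\mu$.

On $\mathcal E_-$, the integral of $X$ over $[0,(M+1)T]$ is at most $2\varepsilon(M+1)T^2$. So at most $2\varepsilon(M+1)T/\theta$ tenants of $\mathcal T$ are served after age $\theta T$. The number of plans in $\mathcal T$ with an early visit to $i$ is $Mp_i^{\rm e}T+o(T)$ in probability. Since $\Pr(\mathcal E_-)$ stays positive,

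$$M\liminf p_i^{\rm e}\ge\mu_i(M-1)-2\varepsilon(M+1)/\theta.$$

Letting $\varepsilon\to0$ and then $M\to\infty$ gives $\liminf p_i^{\rm e}\ge\mu_i$.

On $\mathcal E_+$, the same bound holds for the integral of $Z$. It limits the number of tenants served more than $\theta T$ before their deadlines, and gives $\liminf p_i^{\rm l}\ge\mu_i$.

At most one visit in a plan is both early and late, so

$$K+1\ge\sum_i(p_i^{\rm e}+p_i^{\rm l}).$$

Choosing $\mu\in U$ separately for each $i$ gives $K\ge2\Lambda(U)-1$. This proves part 2.

**Without atoms, one visit cannot play both roles.** Let $Q(z)$ be the largest probability that $Y$ lies in an interval of length $z$. If $Y$ has no atoms, then $Q(z)\to0$ as $z\to0$.

Cover $[0,MT]$ by slots of length $\theta T$. The early visits of tenants arriving in one slot start in an interval of length $2\theta T$. With probability tending to one, that interval contains at most $3K\theta T$ visits and wasted ticks. The pointer $e_i$ therefore advances by at most $4K\theta T/\mu_i$ during it.

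Consider the tenants of the slot that are served at $i$, on an early visit, within $\theta T$ of their deadlines. Their service times lie in the range covered by the pointer. Their values of $Y$ thus lie in one interval of length $C\theta$, where $C=2+4K/\mu_i$.

By the Glivenko–Cantelli theorem, there are at most $(Q(C\theta)+o(1))\theta T$ such tenants in the slot. Over all slots there are at most $((M+1)Q(C\theta)+o(1))T$.

Let $p_i'$ be the probability that a plan contains a visit to $i$ that is late but not early. Repeating the argument on $\mathcal E_+$ without these tenants gives

$$\liminf p_i'\ge\mu_i-Q(C\theta).$$

Since $K\ge\sum_i(p_i^{\rm e}+p_i')$, we may again choose $\mu$ for each $i$ and let $\theta\to0$. This gives $K\ge2\Lambda(U)$ and proves part 1.

Neither (14) nor the slot count used blindness. Under a policy as in part 4, every visit is early. Optimality would then give $\mu_i\le Q(C\theta)$ for every small $\theta$, which is impossible. This proves part 4.

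**The cost of too few visits.** Suppose that, along a subsequence, a plan omits queue $i$ with probability at least $c>0$. Taking $\mu_i>1-c/2$ gives $\ell\ge c/2$, so the ratio in (6) is infinite. This covers $K<N$.

Otherwise a plan visits every queue with probability $1-o(1)$. Its *span* at $i$ runs from the start of its first visit there to the end of its last. Let $w_i$ be the length of this span. If the plan omits $i$, give it a span of length zero at age zero.

In a plan that visits every queue, at most $K-N$ queues are visited more than once, and the other spans are disjoint. Hence $\sum_iw_i\le(K-N+1)TY$. For some $i$, along a subsequence,

$$\mathbb Ew_i\le\Big(\frac{K-N+1}{N}\,y+o(1)\Big)T.$$

Take $\mu_i=1-\varepsilon$. We may assume $T\ell$ is bounded along the subsequence, since otherwise (6) holds.

A tenant whose span has not begun is present unless another queue has served it. A tenant present after its span will be served by another queue or will renege. In time $T$, the other queues tick $\varepsilon T+o(T)$ times and $o(T)$ tenants renege, in probability. The numbers of plans that are before their span, and within it, at time $0$ are Poisson with means $O(T)$.

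With probability tending to one, $X(0)$ therefore lies in a deterministic interval of length $\mathbb Ew_i+3\varepsilon T$. By (14),

$$\ell\ge\frac{1-o(1)}{\mathbb Ew_i+3\varepsilon T}.$$

Divide by $\ell^*(0)\sim1/(yT)$ and let $\varepsilon\to0$ to obtain (6). ∎
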